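# EXACT SEMIDEFINITE OPTIMALITY CONDITIONS OF HIGHER ORDER FOR DEGENERATE UNCONSTRAINED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be of class $C^p$ ($p\ge4$ even) near a stationary point where the Hessian is positive semidefinite and has a kernel of dimension $k\ge1$. We prove that the $p$-th order growth constant of $f$ is the value of one explicit semidefinite program, with a matrix of order at most $3(p+1)^{3k}$. This gives a necessary condition for a minimum and a criterion for growth of order $p$, with no assumption that intermediate derivatives vanish. Zadachyn's conditions are a special case. We also study a simpler test whose only multiplier is a power of the norm. Suppose the function reduced to the kernel vanishes to order at least $m$, where $m$ is even and $4\le m\le p$. The simpler test is exact for all such functions precisely when $k\le2$, or $m=p$, or $(k,m)=(3,p-2)$, or $(k,m,p)=(4,4,6)$.

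**Key words:** unconstrained optimization, degenerate minimum point, optimality conditions, sum of squares, semidefinite programming.

**2020 Mathematics Subject Classification:** 90C46, 90C22, 90C30, 14P99.

## 1. Introduction

At a stationary point with a singular positive semidefinite Hessian, minimality depends on derivatives of higher order. Zadachyn [1], developing [2], obtained necessary and sufficient conditions of even order $p$ in terms of one form built from the pseudoinverse of the Hessian. They require all even derivatives of order below $p$ to vanish on the kernel of the Hessian. This already prevents them from recognizing the minimum of $(x_1-x_2^2)^2+x_2^6$.

Related derivative tests are given in [3, 4], and tests based on Newton diagrams and sums of squares in [5]. They need a one-dimensional kernel or a nondegenerate principal part. General characterizations of growth use tangency varieties [6] or Łojasiewicz inequalities [7], and thus involve a whole neighborhood of the point. For isolated critical points of polynomials there is a symbolic algorithm [8]. Sums of squares modulo gradient and tangency equations are used for global minimization in [9–11]. The general Positivstellensatz also provides certificates, but the degree bound of [12] is a tower of five exponentials.

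The purpose of this paper is to remove the vanishing assumption of [1] and still obtain a finite algebraic condition on the derivatives at the point. Theorem 2.1 does so for every even order $p\ge4$ and every dimension of the kernel. To our knowledge, it is the first exact semidefinite condition of singly exponential size in this generality. Theorem 2.2 determines when the Lagrange equations used in that condition can be replaced by a multiplier that is a power of the norm.

## 2. Higher-order optimality conditions

We consider the problem
$$\min f(x),\quad x\in\mathbb R^n. \tag{2.1}$$
Throughout, $p\ge4$ is even and $f$ is of class $C^p$ near $x^*$. We assume that $f^{(1)}(x^*)=0$ and that $H=f^{(2)}(x^*)$ is positive semidefinite and singular.

Let $R_1=\operatorname{Ker}H$, $R_2=R_1^\perp$ and $k=\dim R_1$. The orthogonal projectors onto these subspaces are $P$ and $P^\perp$, and $H^+$ is the pseudoinverse of $H$. We identify $R_1$ isometrically with $\mathbb R^k$ and write $v=x-x^*$, $z=Pv$, $y=P^\perp v$. The *growth constant of order $p$* is
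$$\kappa_p=\liminf_{v\to0}\frac{f(x^*+v)-f(x^*)}{\|v\|^p}\in[-\infty,+\infty].$$

Put $T(v)=\sum_{l=2}^p f^{(l)}(x^*)[v^l]/l!$ and define
$$\eta_0=0,\qquad \eta_{j+1}(z)=\eta_j(z)-H^+\nabla T(z+\eta_j(z)),\qquad \eta=\eta_{p/2-1}.$$
The *reduced polynomial* $\varphi(z)$ consists of the terms of degree at most $p$ in $T(z+\eta(z))$. Its homogeneous parts are $\varphi_3,\dots,\varphi_p$. The first lemma is a version of the classical splitting reduction (compare [3]).

**Lemma 2.1.** *We have $\kappa_p=\liminf_{z\to0}\varphi(z)/\|z\|^p$. If $\kappa_p>0$, then for some $m_0>0$ and all $x$ near $x^*$*
$$f(x)-f(x^*)\ge m_0\left(\|P^\perp v-\eta(Pv)\|^2+\|Pv\|^p\right). \tag{2.2}$$

*Proof.* The equation $P^\perp\nabla T(z+y)=0$ has an analytic solution $y^*(z)=O(\|z\|^2)$. It is a fixed point of the map $y\mapsto y-H^+\nabla T(z+y)$ of $R_2$, whose derivative is $O(\|z\|+\|y\|)$. Hence $\eta_j-y^*=O(\|z\|^{j+2})$, and $\|\eta-y^*\|^2=O(\|z\|^{p+2})$. With $w=y-y^*(z)$, Taylor's formula gives
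$$f(x)-f(x^*)=\varphi(z)+\tfrac12\langle Hw,w\rangle+o(\|z\|^p+\|w\|^2). \tag{2.3}$$
Considering separately $\|w\|\le\|z\|^{3/2}$ and $\|w\|>\|z\|^{3/2}$, we also get $\|v\|^p=\|z\|^p+o(\|z\|^p+\|w\|^2)$.

Taking $w=0$ shows that $\kappa_p\le\liminf\varphi/\|z\|^p$. If $\gamma$ is less than this lower limit, the two expansions give
$$f(x)-f(x^*)-\gamma\|v\|^p\ge c(\|z\|^p+\|w\|^2)$$
near $x^*$, with $c>0$. This proves the opposite inequality. For $\gamma=0$ it gives (2.2). □

**Remark 2.1.** The assumption of [1] is
$$f^{(2l)}(x^*)[z^{2l}]=0\qquad(z\in R_1,\ 2l<p). \tag{2.4}$$
If (2.4) holds and $\kappa_p>-\infty$, then $T(z)=O(\|z\|^p)$ on $R_1$, because a lower leading term would have odd degree. Formula (2.3) at $y=0$ then forces $y^*=O(\|z\|^{p/2})$, that is, $P^\perp\nabla T(z)=O(\|z\|^{p/2})$. These are the vanishing relations (2.6) and (2.7) of [1].

Whenever these two estimates hold, (2.3) at $y=0$ gives
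$$p!\,\varphi(z)=f^{(p)}(x^*)[z^p]-\frac{p!}{2((p/2)!)^2}\langle H^+\xi,\xi\rangle,\qquad \xi=f^{(p/2+1)}(x^*)[z^{p/2},\,\cdot\,].$$
This is the form studied in [1]. Its nonnegativity in Theorem 2.1 of [1] means $\kappa_p\ge0$, and its positivity in Theorem 2.2 of [1] means $\kappa_p>0$. Since here $\eta=O(\|z\|^{p/2})$, estimate (2.2) yields the growth estimate (2.15) of [1].

We now drop (2.4). Set
$$\psi(z)=\varphi(z)+\sum_{i=1}^kz_i^{p+2},\qquad d=(p+1)^k,\qquad N=d^2.$$
For $\gamma\in\mathbb R$ consider the identity
$$t^{2N}\bigl(\varphi(z)-\gamma\|z\|^p+\rho\bigr)=\sigma+\sum_{i=1}^k\lambda_i\,\bigl(\partial_i\psi(z)-tz_i\bigr). \tag{2.5}$$
The unknowns are $\rho,\sigma,\lambda_i\in\mathbb R[z,t]$, where $\sigma$ is a sum of squares and $\rho$ has no terms of degree at most $p$. The variable $t$ is a Lagrange multiplier for minimization on a sphere.

The perturbation by pure powers follows [13, 10]. Extracting square roots on the components of a critical set follows [9].

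**Theorem 2.1** *(exact semidefinite condition of order $p$). If (2.5) is solvable, then $\gamma\le\kappa_p$. If $\gamma<\kappa_p$, then (2.5) is solvable, and $\sigma$ can be taken to be a sum of two squares. Consequently,*
$$\kappa_p=\sup\{\gamma:\ (2.5)\text{ is solvable}\}, \tag{2.6}$$
*where $\sup\emptyset=-\infty$. Problem (2.6) is a semidefinite program with one matrix of order at most $3(p+1)^{3k}$.*

*Proof.* The only term of highest degree in $z$ of $\partial_i\psi-tz_i$ is $(p+2)z_i^{p+1}$. Therefore
$$A=\mathbb R[z,t]/(\partial_1\psi-tz_1,\dots,\partial_k\psi-tz_k)$$
is a free $\mathbb R[t]$-module of rank $d$, with basis $z^\alpha$, $0\le\alpha_i\le p$.

Put $\mathfrak n=(z,t)$ and $h=\varphi-\gamma\|z\|^p$. Identity (2.5) says that $t^{2N}h$ is a sum of squares in $A/t^{2N}\mathfrak n^{p+1}$. This algebra is spanned by the $d(2N+p+1)\le3d^3$ monomials $z^\alpha t^j$ with $j\le2N+p$. If $\mathbf w$ is their column, the condition reads $t^{2N}h=\mathbf w^TG\mathbf w$ with $G$ positive semidefinite. The equation is linear in $(\gamma,G)$, which proves the last assertion.

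*Step 1: solvability implies $\gamma\le\kappa_p$.* Let $z_r$ minimize $\psi$ on the sphere $\|z\|=r$. Then $\nabla\psi(z_r)=t_rz_r$ with $t_r=O(r)$. Since $A/tA$ has finite dimension, $\nabla\psi$ has finitely many zeros. Thus $t_r\ne0$ for small $r>0$.

Evaluating (2.5) at $(z_r,t_r)$ and dividing by $t_r^{2N}$ gives $\varphi(z_r)\ge\gamma r^p-O(r^{p+1})$. As $\psi-\varphi=O(r^{p+2})$, the same bound holds on the whole sphere. Lemma 2.1 gives $\gamma\le\kappa_p$.

*Step 2: two squares with denominators.* Let $\gamma<\kappa_p$, so that $h>0$ in a punctured neighborhood of $0$. By Hensel's lemma, $\widehat A=A\otimes_{\mathbb R[t]}\mathbb R[[t]]$ is a product $A_0\times A_1$, where $A_0$ is its localization at $\mathfrak n$.

The ring $A_0[1/t]$ is a product of local Artinian rings. The residue field $L$ of each is a finite extension of $\mathbb R((t))$, in which every $z_i$ has positive valuation. On each factor we find $a,b$ with $h=a^2+b^2$.

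- Suppose $z=0$ in $L$. The Jacobian of the defining equations with respect to $z$ is then $-tI$, so the factor is a field. There $h=0$, and we take $a=b=0$.
- Suppose $z\ne0$ and $L=\mathbb R((s))$, with $t=\pm s^q$. The series $z_i(s)$ are algebraic, hence convergent, and $h(z(s))>0$ for small real $s\ne0$ of both signs. So $h$ is a nonzero square in $L$. Its square root lifts to an element $a$ of the factor, and we take $b=0$.
- Otherwise $L=\mathbb C((s))$, and the factor contains an element $\iota$ with $\iota^2=-1$. We take $a=(h+1)/2$ and $b=\iota(h-1)/2$.

On $A_1[1/t]$ put $a=b=0$.

*Step 3: the denominators divide $t^N$.* Extend scalars to the field of complex Puiseux series, with valuation $\nu(t)=1$. The algebra splits into local blocks, with dimensions $\mu_j$ and idempotents $e_j$. Choose a linear form $u(z)$ whose values $u_j$ at the corresponding points are distinct, and let $h_j$ be the values of $h$. All these values are integral over $\mathbb R[t]$, so their valuations are nonnegative.

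We claim that
$$\sum_{h_j\ne0}\mu_j\nu(h_j)\le d,\qquad \sum_{i\ne j}\mu_i\mu_j\nu(u_i-u_j)\le d^2/p. \tag{2.7}$$
Let $M_h$ and $M_u$ be the matrices of multiplication by $h$ and $u$ in $A$. For a matrix over $\mathbb R[t]$, the product of the nonzero eigenvalues is a nonzero polynomial in $t$. The sums in (2.7) are the orders at $t=0$ of these polynomials for $M_h$ and for $M_u\otimes I-I\otimes M_u$.

As $|t|\to\infty$, all complex solutions of $\nabla\psi=tz$ satisfy $\|z\|=O(|t|^{1/p})$. This follows from the equation for the coordinate of largest modulus. Hence the two polynomials have degrees at most $d$ and $d^2/p$, and (2.7) follows.

Put $\chi_j(X)=(X-u_j)^{\mu_j}$ and $\widetilde\chi_j=\prod_{i\ne j}\chi_i$. Their resultant can be written as $\Delta_j=U\chi_j+V\widetilde\chi_j$, where the coefficients of $U$ and $V$ have nonnegative valuations. Then $e_j=V(u)\widetilde\chi_j(u)/\Delta_j$. By (2.7), the coordinates of $e_j$ in the basis $z^\alpha$ have valuations at least $-d^2/p$.

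On a block coming from a factor of the second kind,
$$ae_j=\pm\sqrt{h_j}\sum_{l<\mu_j}\binom{1/2}{l}h_j^{-l}(h-h_j)^le_j.$$
On a block coming from a factor of the third kind, $\iota e_j=\pm\sqrt{-1}\,e_j$. Using (2.7) again, we see that all coordinates of $a$ and $b$ have valuations at least $-d-d^2/p\ge-N$. Thus $t^Na,t^Nb\in\widehat A$, and
$$t^{2N}h-(t^Na)^2-(t^Nb)^2=t^{2N}he,$$
where $e$ is the idempotent of $A_1$. Since $e\in\mathfrak n\widehat A$ and $e=e^{p+1}$, the right side lies in $t^{2N}\mathfrak n^{p+1}\widehat A$. Truncation modulo $t^{2N+p+1}$ gives (2.5). □

**Corollary 2.1** *(necessary and sufficient conditions of order $p$).*

1. *If $x^*$ is a local minimum point, then (2.5) is solvable for every $\gamma<0$.*
2. *The inequality $f(x)-f(x^*)\ge c\|x-x^*\|^p$ holds near $x^*$ for some $c>0$ if and only if (2.5) is solvable for some $\gamma>0$. In that case (2.2) holds.*

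The only case left undecided is $\kappa_p=0$, and derivatives of order at most $p$ cannot decide it. Indeed, $\min_{\|v\|=r}T(v)$ is semialgebraic in $r$, so in this case it is $O(r^{p+2\delta})$ for some $\delta>0$. The $C^p$ functions $T\pm\|v\|^{p+\delta}$ have the same derivatives at $0$ up to order $p$. One has a strict minimum there and the other has no minimum.

We turn to the simpler condition
$$\|z\|^{2M}\bigl(\varphi(z)-\gamma\|z\|^p\bigr)=\sigma(z)+O(\|z\|^{2M+p+1}), \tag{2.8}$$
where $\sigma$ is a sum of squares of polynomials. For fixed $M$ this is a semidefinite condition in which the coefficients of $\varphi$ enter linearly. By Lemma 2.1 it implies $\gamma\le\kappa_p$. We call it *exact for $f$* if, for every $\gamma<\kappa_p$, it is solvable for some $M$.

Let $S$ denote the unit sphere and $\mathbb R[S]$ the ring of polynomial functions on it. We use four known results.

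- **(F1)** A symmetric matrix over $\mathbb R[S]$ that is positive definite on $S$ is a sum of matrices $ww^T$, with columns $w$ over $\mathbb R[S]$ [14].
- **(F2)** On a nonsingular real affine surface whose set of real points is compact, every nonnegative polynomial is a sum of squares [15].
- **(F3)** Nonnegative ternary quartic forms are sums of squares, while some nonnegative ternary sextics and quaternary quartics are not [16]. A nonnegative quaternary quartic with infinitely many real projective zeros is a sum of squares [17].
- **(F4)** A nonnegative analytic germ in two variables is a sum of squares of analytic germs [18].

The next lemma is needed for the case $(k,m,p)=(4,4,6)$. Benoist [19] proved that nonnegative quaternary quartics are sums of squares in every local ring. We need a representation that survives the subtraction of a square of higher degree. The idea of working in the square of an ideal is taken from [20].

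**Lemma 2.2.** *Let $a$ be a nonnegative form of degree at most four on $\mathbb R^4$, let $b$ be a form, and let $e$ be a polynomial positive on $S$. If $eb^2\le\theta a$ on $S$ for some $\theta<1$, then $a-eb^2$ is a sum of squares in $\mathbb R[S]$.*

*Proof.* We may assume $a\ne0$. If an irreducible factor of $a$ changes sign, then it divides $b$ and its square divides $a$, so it can be cancelled. We therefore assume there is no such factor. The zero set of $a$ on $S$ then has dimension at most one. Let $Z$ be the union of the curves in its complex Zariski closure.

Let $J=(g_1,\dots,g_s)$ be the ideal of all $h\in\mathbb R[S]$ such that $h^2\le Ca$ on $S$ for some $C$. It contains $a$ and $b$. It is generated by forms, since it is invariant under the antipodal map. For small $\varepsilon>0$,
$$D=a-eb^2-\varepsilon\sum g_i^2\quad\text{satisfies}\quad\varepsilon a\le D\le a.$$
Let $\mathcal O_u$ be the ring of real analytic germs at $u\in S$. We claim that
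$$D\text{ is a sum of squares of elements of }J\mathcal O_u\quad\text{for every }u\in S. \tag{2.9}$$
This is clear if $a(u)>0$. At a zero of $a$ there are three cases.

*Case 1: $a$ vanishes to order four at $u$.* Then $a$ is a ternary quartic in the coordinates $x=(x_1,x_2,x_3)$ orthogonal to $u$. These are local coordinates on $S$, and $a$ has finitely many real zeros in $\mathbb P^2$. Let $W\subset\mathbb P^2$ be the finite scheme supported at these zeros and defined by the germs whose square is $O(a)$. Let $U$ be the space of quadratic forms vanishing on $W$. By (F3), $a$ is a sum of squares of elements of $U$.

The elements of $U$ have no common factor. A linear one would divide $a$. If $U$ were spanned by one form, that form would be semidefinite of rank at least two, and its diagonal summands would also lie in $U$.

Hence $W$ lies in a complete intersection of two conics and meets every line in length at most two. So $W$ is empty, or a complete intersection of type $(1,1)$, $(1,2)$ or $(2,2)$, or a noncollinear scheme of length three. In each case $U$ generates its ideal in all degrees $\ge2$.

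Write an element of $J$ as $h_0(x)+x_4h_1(x)$. By the symmetry $x_4\mapsto-x_4$, both $h_0^2$ and $h_1^2$ are $O(a)$ near $x=0$. The same is true for their homogeneous parts, by the equivalence of norms on polynomials of bounded degree in the radial variable. These parts therefore have degree at least two and vanish on $W$. Thus $J\mathcal O_u=U\mathcal O_u$.

For a basis $q_i$ of $U$ we can now write $D=\sum D_{ij}q_iq_j$ with $D_{ij}\in\mathcal O_u$. The quartic part of $D$ lies between $\varepsilon a$ and $a$. Subtracting a small multiple of $\sum q_i^2$ and applying (F3), we represent this part by a positive definite matrix in the basis $q_i$. After changing the $D_{ij}$ by constants, this matrix is $(D_{ij}(u))$. Cholesky factorization over $\mathcal O_u$ gives (2.9).

*Case 2: $Z$ has a nonreal branch at $u$.* The corresponding component projects onto an irreducible curve $\Gamma\subset\mathbb P^3$ that has Zariski dense real points and is singular at $u$. So $a$ is a quartic, and by (F3) it is a sum of squares of quadrics vanishing on $\Gamma$. These have no common factor, since such a factor would either change sign or have a linear real zero set.

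Two real linear combinations $q_1,q_2$ of these quadrics therefore cut out a curve of degree four containing $\Gamma$. A singular irreducible curve of smaller degree is a plane cubic, and its plane would lie in both quadrics. Hence $\Gamma$ is the whole intersection. It follows that $J=(q_1,q_2)$ and $D=\sum D_{ij}q_iq_j$.

Since $\Gamma$ is not a cone, all members of the real pencil, with at most one exception, are smooth at $u$. Each smooth member has real points outside $\Gamma$ arbitrarily near $u$. So the ratio $q_1:q_2$ takes all values but at most one in every neighborhood of $u$. Now $D\ge\varepsilon a\ge c(q_1^2+q_2^2)$, with $c>0$, shows that $(D_{ij}(u))$ is positive definite. This gives (2.9).

*Case 3: $a$ vanishes to order two at $u$, and all branches of $Z$ at $u$ (if any) are real.* The Hessian of $D$ at $u$ is nonzero. By the splitting lemma and (F4), $D$ is a sum of squares in $\mathcal O_u$. It suffices to show that every $h\in\mathcal O_u$ with $h^2\le a$ belongs to $J\mathcal O_u$.

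The Hessian of $a$ does not vanish identically on any component of $Z$. Otherwise $a$ would be a definite binary quartic, and all its zeros would have order four.

Let $\mathfrak p$ be the ideal of a component, and let $\mathfrak j$ be generated by the tangential derivatives of $a$. At all but finitely many real points of the component, the splitting lemma gives analytic coordinates with
$$\mathfrak p=(x_1,x_2),\qquad a=x_1^2+x_2^{2l}a_1(x_2,x_3),\qquad a_1(0,x_3)\not\equiv0.$$
Here $2l-1$ is the multiplicity of $\mathfrak j$ along the component, so $l$ does not depend on the point. Outside a further finite set, $\mathfrak j$ coincides with its $\mathfrak p$-primary component, which forces $a_1(0,0)\ne0$. At such points the $\mathfrak p$-primary component of $\mathfrak j+\mathfrak p^l$ generates $(x_1,x_2^l)$. This is exactly the ideal of germs whose square is $O(a)$.

Let $\mathfrak q$ be the intersection of these primary ideals over all components of $Z$, with $\mathfrak q=\mathbb R[S]$ if $Z$ is empty. Let $E$ be a finite set containing $u$, the isolated real zeros, the real intersections of components and the excluded points. Elements of $\mathfrak q$ have square locally $O(a)$ on $S\setminus E$. By the Łojasiewicz inequality there is an integer $L$ such that
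$$g^2\operatorname{dist}(\cdot,E)^{2L}=O(a)\text{ on }S\qquad(g\in\mathfrak q). \tag{2.10}$$

The germ $h$ lies in the ideal generated by $\mathfrak q$ at all real points of $Z\setminus\{u\}$ near $u$. Every branch contains such points, and $\mathfrak q\mathcal O_u$ has no embedded components. Hence $h\in\mathfrak q\mathcal O_u$. Write $h=h_0+h_1$ with $h_0\in\mathfrak q$ and $h_1\in\mathfrak m_u^L\mathfrak q\mathcal O_u$, where $\mathfrak m_u$ is the ideal of $u$.

Choose a polynomial $\omega$ with $\omega(u)\ne0$ that vanishes to order $L$ on $E\setminus\{u\}$. By (2.10), $\omega\mathfrak m_u^L\mathfrak q\subset J$, so $h_1\in J\mathcal O_u$. Then $h_0^2=O(a)$ near $u$, and (2.10) gives $\omega h_0\in J$. This proves (2.9).

*Patching.* We have $a\in J^2$. If $a$ has infinitely many zeros on $S$, it is a sum of squares of elements of $J$ by (F3), or trivially if it is quadratic. Otherwise $J$ contains a power of the ideal of the finite zero set. The inclusion then needs checking only at these zeros, where it follows from (2.9) by faithful flatness. Thus $a-eb^2=g^TG_0g$, where $g=(g_i)$ and $G_0$ is a symmetric matrix over $\mathbb R[S]$.

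By (2.9), at each $u$ there is also a representation by a symmetric matrix over $\mathcal O_u$ that is positive definite at $u$. By flatness, it differs from $G_0$ by an $\mathcal O_u$-combination of symmetric polynomial matrices $R$ with $g^TRg=0$. Replacing the coefficients of this combination by their values at $u$, we get a polynomial matrix $G_u$ that represents $a-eb^2$ and is positive definite near $u$.

Combine finitely many $G_u$ by a continuous partition of unity, and approximate its members uniformly by polynomials with sum one. The resulting polynomial matrix represents $a-eb^2$ and is positive definite on $S$. Now apply (F1). □

**Theorem 2.2** *(conditions with a power of the norm as multiplier). Let $m$ be even, $4\le m\le p$. Condition (2.8) is exact for all $f$ with $\dim R_1=k$ and $\varphi=O(\|z\|^m)$ if and only if one of the following holds:*

$$\text{(a) }k\le2;\qquad\text{(b) }m=p;\qquad\text{(c) }k=3,\ m=p-2;\qquad\text{(d) }(k,m,p)=(4,4,6).$$

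Case (b) contains the setting of [1] and amounts to Reznick's theorem [21]. Case (a) is a direct consequence of (F2). The new assertions are (c), (d) and the completeness of the list.

*Proof. Sufficiency.* Let $\gamma<\kappa_p$ and put $F(u,r)=\varphi(ru)-\gamma r^p$ for $u\in S\subset\mathbb R^k$. There are $\varepsilon,\delta>0$ with $F\ge2\varepsilon r^p$ for $|r|\le\delta$.

It is enough to write $F$ as a sum of squares in $\mathbb R[S][r]$ modulo $r^{p+1}$. Indeed, $F$ is invariant under $(u,r)\mapsto(-u,-r)$. After averaging, each squared element $h$ is even or odd under this map. For odd $h$ we use $h^2=\sum_i(u_ih)^2$, so all may be taken even. An even element becomes a polynomial in $z=ru$ after multiplication by a power of $\|z\|^2$. This gives (2.8).

In case (a) with $k=1$, the polynomial $\varphi-\gamma z^p$ is the square of a power series. For $k=2$, apply (F2) to $F$ on the torus $\|u\|=1$, $r^2+s^2=\delta^2$, and substitute the Taylor series of $\sqrt{\delta^2-r^2}$ for $s$. In case (b), apply (F1) to the positive function $\varphi_p(u)-\gamma$.

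In cases (c) and (d) we have $p=m+2$. Put $a=\varphi_m$, $b=\varphi_{m+1}$ and $c=\varphi_p-\gamma+Ka$, as functions on $S$. Then $a\ge0$, and at the zeros of $a$ we have $b=0$ and $\varphi_p-\gamma\ge2\varepsilon$. By compactness, $c-|b|/\delta\ge\varepsilon$ on $S$ for large $K$. This inequality for $|r|\ge\delta$, and the bound on $F$ for $|r|\le\delta$, give
$$a+br+cr^2\ge\varepsilon r^2\qquad(r\in\mathbb R).$$
Hence $b^2\le4a(c-\varepsilon)$. Choose a polynomial $e$ with $1/(4c)<e<1/(4c-2\varepsilon)$ on $S$. Then $eb^2\le\theta a$ for some $\theta<1$, and
$$a+br+cr^2=(a-eb^2)+\begin{pmatrix}b&r\end{pmatrix}\begin{pmatrix}e&1/2\\1/2&c\end{pmatrix}\begin{pmatrix}b\\r\end{pmatrix}.$$
The second term is a sum of squares by (F1). The first is a sum of squares by (F2) in case (c), and by Lemma 2.2 in case (d). It remains to note that
$$F\equiv r^m(1-Kr^2/2)^2(a+br+cr^2)\pmod{r^{p+1}}.$$

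*Necessity.* For every other triple we take $f=\|y\|^2+\varphi(z)$, with $\kappa_p\ge1$, such that (2.8) fails for all $\gamma$ and $M$.

Suppose $m=p-2$. Then either $k\ge5$, or $k=4$ and $m\ge6$. We use an observation of Straus (see [19]). By (F3), there is a nonnegative form $B(z_1,\dots,z_{k-1})$ of degree at most $m$ that is not a sum of squares. Set
$$\varphi=\|z\|^{m-\deg B}B+\|z\|^p.$$
The lowest homogeneous part of (2.8) would make $\|z\|^{2M+m-\deg B}B$ a sum of squares. Its leading coefficient in $z_k$, which is $B$, would then be one as well. This is a contradiction.

Suppose $m\le p-4$ and $k\ge3$. Set
$$\Psi=\bigl(z_1^2-z_2(z_3^2+2z_2^2)\bigr)^2+z_2z_3^6+z_3^8,\qquad\varphi=\|z\|^{m-4}\Psi+\|z\|^p. \tag{2.11}$$
Clearly $\Psi\ge0$ when $z_2\ge0$. When $z_2<0$, we have $\Psi\ge z_2^2z_3^4-|z_2|z_3^6+z_3^8\ge0$. Thus $\kappa_p\ge1$.

Assume (2.8). Multiplying it by $\|z\|^2$ if necessary, we may write $2M+m-4=4q$. Substitute $z=r(x,s,1,0,\dots,0)$ and divide by $r^{4q+4}(1+x^2+s^2)^{2q}$. With $\pi=s(1+2s^2)$ and $\Lambda=\mathbb R[s,(1+s^2)^{-1}]$, we obtain
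$$(x^2-\pi r)^2+sr^3\equiv\sum_jh_j^2\pmod{r^4},\qquad h_j\in\Lambda[[x]][r].$$

Give $x$ weight one and $r$ weight two. Then $h_j=\alpha_jx^2+\beta_jr$ up to terms of higher weight, and
$$\sum_j(\alpha_jx^2+\beta_jr)^2=(x^2-\pi r)^2.$$
This is an identity of quadratic forms in $(x^2,r)$. Evaluating it at $(\pi,1)$ gives $\beta_j=-\pi\alpha_j$.

Now put $x=0$ and compare the coefficients of $r^3$. We find $s=2\sum_j\beta_j\delta_j$, where $\delta_j\in\Lambda$ is the coefficient of $r^2$ in $h_j|_{x=0}$. So $\pi$ divides $s$ in $\Lambda$. Evaluation at $s=\sqrt{-1/2}$ gives a contradiction. □

If $\varphi_3\ne0$, then $\kappa_p=-\infty$ and exactness is automatic. Taking $m=4$ therefore gives the following.

**Corollary 2.2** *(dependence on the order and the kernel alone). Condition (2.8) is exact for all $f$ with given $k$ and $p$ if and only if $k\le2$, or $p=4$, or $p=6$ and $k\le4$.*

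Two examples in $\mathbb R^4$, with $x^*=0$ and $k=3$, compare the conditions.

**Example 2.1.** Let
$$f=(x_4-x_3^2)^2+x_1^2x_2^2-\lambda x_1x_2x_3^3+x_1^6+x_2^6+x_3^6.$$
For every $\lambda$, the fourth-order necessary conditions of [1] hold and the sufficient one fails. For $p\ge6$, assumption (2.4) fails. With $p=6$ we find $\eta(z)=(0,0,0,z_3^2)$ and
$$\varphi=(z_1z_2-\lambda z_3^3/2)^2+z_1^6+z_2^6+(1-\lambda^2/4)z_3^6.$$
If $|\lambda|<2$, then $\kappa_6>0$, so (2.5) and (2.8) are both solvable with some $\gamma>0$. The curve $z=(s^3,\lambda s^3/2,s^2)$ shows that $\kappa_6\le1-\lambda^2/4$. Hence for $|\lambda|>2$ the necessary condition of Corollary 2.1 rejects the point.

**Example 2.2.** Let $f=x_4^2+\Psi(x_1,x_2,x_3)+(x_1^2+x_2^2+x_3^2)^4$, with $\Psi$ as in (2.11), and let $p=8$. Condition (2.8) fails for every $M$ and $\gamma$. Condition (2.5) holds for every $\gamma<1$ and certifies the strict minimum.

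## 3. Conclusion

At a stationary point with a singular positive semidefinite Hessian, the growth constant of any even order $p\ge4$ of a $C^p$ function is the value of one semidefinite program. The resulting conditions contain those of [1] and need no vanishing of intermediate derivatives. They leave undecided only the case that $p$ derivatives cannot decide.

The size of the program is polynomial in $p$ for a fixed dimension of the kernel, and exponential in that dimension. A power of the norm is a sufficient multiplier for all functions exactly in the four cases of Theorem 2.2. We have not bounded the power needed in those cases.

## References

1. V. Zadachyn, *Higher-order optimality conditions for degenerate unconstrained optimization problems*, J. Optim. Differ. Equ. Appl., **30** (1) (2022), 88–97.
2. V. M. Zadachin, *Necessary and sufficient conditions for a minimum of mixed order*, Ukrainian Math. J., **41** (1989), 367–370.
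3. J. M. Cushing, *Extremal tests for scalar functions of several real variables at degenerate critical points*, Aequationes Math., **13** (1975), 89–96.
4. S. J. Gortler, M. Holmes-Cerfon, L. Theran, *Higher order rigidity and energy*, arXiv:2506.03108 (2025).
5. Y. Sekiguchi, *Notes on optimality conditions using Newton diagrams and sums of squares*, arXiv:1507.01337 (2015).
6. T. S. Pham, *Local minimizers of semi-algebraic functions from the viewpoint of tangencies*, SIAM J. Optim., **30** (2020), 1777–1794.
7. T. S. Pham, *The local minimality of differentiable functions*, arXiv:2602.13965 (2026).
8. F. Guo, T. S. Pham, *On types of degenerate critical points of real polynomial functions*, J. Symbolic Comput., **99** (2020), 108–126.
9. J. Nie, J. Demmel, B. Sturmfels, *Minimizing polynomials via sum of squares over the gradient ideal*, Math. Program., **106** (2006), 587–606.
10. D. Jibetean, M. Laurent, *Semidefinite approximations for global unconstrained polynomial optimization*, SIAM J. Optim., **16** (2005), 490–514.
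11. H. V. Hà, T. S. Pham, *Global optimization of polynomials using the truncated tangency variety and sums of squares*, SIAM J. Optim., **19** (2008), 941–951.
12. H. Lombardi, D. Perrucci, M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Mem. Amer. Math. Soc., **263** (2020), no. 1277.
13. B. Hanzon, D. Jibetean, *Global minimization of a multivariate polynomial using matrix methods*, J. Global Optim., **27** (2003), 1–23.
14. C. W. Scherer, C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program., **107** (2006), 189–211.
15. C. Scheiderer, *Sums of squares on real algebraic surfaces*, Manuscripta Math., **119** (2006), 395–410.
16. D. Hilbert, *Über die Darstellung definiter Formen als Summe von Formenquadraten*, Math. Ann., **32** (1888), 342–350.
17. M. D. Choi, T. Y. Lam, B. Reznick, *Real zeros of positive semidefinite forms. I*, Math. Z., **171** (1980), 1–26.
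18. J. Bochnak, J.-J. Risler, *Le théorème des zéros pour les variétés analytiques réelles de dimension 2*, Ann. Sci. École Norm. Sup., **8** (1975), 353–363.
19. O. Benoist, *On the bad points of positive semidefinite polynomials*, arXiv:2103.16134 (2021).
20. S. Burgdorf, C. Scheiderer, M. Schweighofer, *Pure states, nonnegative polynomials and sums of squares*, Comment. Math. Helv., **87** (2012), 113–140.
21. B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z., **220** (1995), 75–97.
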